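\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Rate of Per-Round Risk Violation\\ in Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial contextual bandits with risk constraints, some mixture of experts keeps its expected risk below a threshold in every round, and one would like the learner to do the same. The usual long-term guarantee is weaker, since it lets cautious rounds offset unsafe ones. We determine how close to per-round safety a learner can get if it observes the risks of $m$ of the $K$ arms in each round. For every $m<K$ and every horizon $T$ above a polynomial threshold, we find the minimax average violation, counted without cancellation, up to constant factors. As $T\to\infty$ it is $\Theta(1/m^2)$, whatever the number of arms. Thus the violation vanishes when all risks are observed, but hiding a single arm leaves a floor of order $1/K^2$. For $m\le K/2$ the finite-horizon rate is $1/m^2+1/\sqrt{m\ln^3T}$. One algorithm attains all these rates with high probability, together with the regret of unconstrained EXP4.P. The lower bounds need only two experts and hold even for learners that ignore cost.
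\end{abstract}

\section{Introduction}
In the \emph{Contextual Bandits} problem \citep{lz}, a learner repeatedly sees a context, pulls one of $K$ arms, and observes the cost of that arm. Against adversarial contexts and costs, EXP4 \citep{auer} and EXP4.P \citep{bey} compete with $N$ experts at cumulative regret $O(\sqrt{KT\ln N})$. Additional observations help gradually: with $m$ of the $K$ costs revealed per round, the regret against the best arm is $\sqrt{KT/m}$ up to logarithms \citep{seldin}.

Constraints were first added to contextual bandits under i.i.d.\ assumptions \citep{bls}. \citet{sun} introduced the adversarial version. Each arm has a risk $r_t[a]$, and the comparator is a mixture of experts whose expected risk is at most $\beta$ in every round. Their stated ideal is that the learner's distribution $p_t$ should also satisfy $p_t^\top r_t\le\beta$ in every round. What they prove is a bound on the signed sum of the violations, which allows a robot to make up for a reckless step by a careful one.

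With full information the ideal is now known to be nearly attainable. Following \citet{yuan} and \citet{guo}, who count only the positive part of each violation, \citet{sv} obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ cumulative violation for adversarial convex constraints. \citet{lj} carry their technique to contextual bandits, with bounds in expectation. However, the penalty observable by a bandit learner, $(r_t[a_t]-\beta)_+$, vanishes only for comparators that never pull an arm of risk above $\beta$. It does not vanish for a safe mixture. \citet{stradi} control positive violations under bandit feedback when the mean constraints are nearly stationary. The closest work is that of \citet{agg}, on online convex optimization with noisy constraint values. He shows that the larger of regret and positive violation can be linear if the noise law is unknown. Using Chebyshev moment matching, he also proves a lower bound of order $T(\ln\ln T/\ln T)^2$ for Gaussian noise.

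This paper asks how much of the risk vector must be seen in order to be safe in every round. We let the learner observe $m$ entries of $r_t$ per round, exactly and adaptively. The case $m=1$ is the model of \citet{sun}, and $m=K$ is full risk information. For $1\le m<K$, put $L=\ln T$, $h=\min\{m,K-m\}$ and $\Gamma=\min\{L/h,\ \ln(e+m/L)\}$. We prove that, for fixed $\beta$ and $T\ge\mathrm{poly}(K,\ln N)$, the minimax value of $\frac1T\sum_t(p_t^\top r_t-\beta)_+$ has order
\begin{equation}\label{eq:rate}
\varepsilon^*=\begin{cases}
1/m^2 & \text{if } m\le L,\\
1/(mL\Gamma) & \text{if } h\le L<m,\\
\sqrt h/(mL^{3/2}) & \text{if } L<h.
\end{cases}
\end{equation}
The average violation can therefore be driven to zero if and only if $m=K$. On the other hand, a few observations go a long way. Sampling $m$ out of many arms estimates the risk of a round only to within $1/\sqrt m$, yet it eventually keeps the violation down to $1/m^2$. None of this increases the order of the regret. For $m=1$ our algorithm also gives the high-probability guarantee that \citet{sun} left open.

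The algorithm multiplies the Lagrangian dual variable by a signed random factor whose mean is nonnegative and large in unsafe rounds. The lower bound builds two laws of the risk vector that agree on every $K-1$ coordinates, although one is always safe and the other is often unsafe. Several ingredients are borrowed. We use implicit exploration \citep{neu} and exponentially growing dual variables \citep{sv}; \citet{yll} and \citet{agg} adapt the latter to signed violations. One-sided Chebyshev approximation appears in \citet{kt}, and pairing unbiased polynomial estimators with moment matching is familiar from statistics \citep{wy}. Laws that agree on all small sets of coordinates are studied by \citet{bivw}, and repairing a dual object by a small correction follows \citet{rs}. The main new difficulty is that there is no noise to hide behind. When nearly all arms are read, the learner sees almost the entire risk of the round, and moment matching alone does not give the right rate.

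Sec.~\ref{sec:pre} sets up the problem. Sec.~\ref{sec:meta} presents the meta algorithm. Sec.~\ref{sec:main} designs the multipliers and gives the matching lower bound. Full proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions}
We write $(x)_+=\max\{x,0\}$, and $c,C$ for positive universal constants that may change between lines. The norm $\|\sigma\|$ of a signed measure is the total mass of $|\sigma|$. A measure on $\mathbb R^n$ is \emph{exchangeable} if it is invariant under permutations of the coordinates.

Let $\Ch_d$ be the Chebyshev polynomial with $\Ch_d(\cos\vartheta)=\cos d\vartheta$, and define
\begin{equation}\label{eq:F}
F_d(y)=\frac{\Ch_d(2y-1)-1}{2d^2(y-1)}=\frac{4^{d-1}}{d^2}\prod_{l=1}^{d-1}\Big(y-\cos^2\frac{\pi l}{d}\Big).
\end{equation}
The first form gives $F_d(1)=1$, and the second shows that $F_d$ is nondecreasing on $[1,\infty)$. Since $|\Ch_d|\le1$ on $[-1,1]$,
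\begin{equation}\label{eq:Fprop}
0\le F_d(y)\le\frac1{d^2(1-y)}\quad(0\le y<1),\qquad F_d(y)\ge1\quad(y\ge1).
\end{equation}

\subsection{Contextual Bandits with $m$ Risk Observations}
There are $K\ge2$ arms, $T\ge3$ rounds, a threshold $\beta\in(0,1)$, and a set $\Pi$ of $N$ experts $\pi_i:\mathcal S\to\Delta([K])$. Put $\bar\beta=\min\{\beta,1-\beta\}$. In round $t$ the environment, knowing the past, fixes a context $s_t$ and vectors $c_t,r_t\in[0,1]^K$. The learner sees $s_t$, chooses any $p_t\in\Delta([K])$, draws $a_t\sim p_t$, and observes $c_t[a_t]$ and $r_t[a_t]$. It may then read up to $m-1$ further entries of $r_t$, chosen adaptively. We keep the assumption of \citet{sun}, which requires no safety margin.

\begin{assumption}\label{ass}
With $p_{t,w}=\sum_iw[i]\pi_i(s_t)$, the set $\mathcal P=\{w\in\Delta(\Pi):p_{t,w}^\top r_t\le\beta\ \ \forall t\}$ is nonempty.
\end{assumption}

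Competing instead with the mixtures that are safe on average is impossible \citep{mty,sun}. Let $x_t=p_t^\top r_t$ be the learner's risk in round $t$. The regret, the long-term violation and the \emph{per-round violation} are
\begin{gather*}
R_c=\frac1T\max_{w\in\mathcal P}\sum_{t=1}^T\big(c_t[a_t]-p_{t,w}^\top c_t\big),\\
R_r=\frac1T\sum_{t=1}^T(r_t[a_t]-\beta),\qquad R_+=\frac1T\sum_{t=1}^T(x_t-\beta)_+.
\end{gather*}
Every comparator has $R_+=0$. With one observation, however, the environment can impose any distribution of per-round risks that the long-term constraint permits.

\begin{proposition}\label{prop:one}
Let $m=1$, let $v_1,\dots,v_n\in[0,1]$ have average at most $\beta$, and let $K=Mn$. There is a class of $M$ experts such that, for every learner, some environment satisfying Assumption~\ref{ass} has
$\E\frac1T\sum_t|x_t-V_t|\le1/M$, where the $V_t$ are i.i.d.\ uniform draws from the list $v_1,\dots,v_n$.
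\end{proposition}

The proof is in Appendix~\ref{app:one}. In this sense the long-term constraint of \citet{sun} is all that one observation can enforce when there are many arms.

\section{Online Learning with Randomized Multipliers}\label{sec:meta}
With full information one penalizes risk only in the rounds where $x_t>\beta$. A learner with $m<K$ observations cannot identify these rounds. It will be enough to imitate the indicator of $\{x_t>\beta\}$ in expectation, and from one side.

\begin{definition}
A \emph{$(B,\epsilon)$-multiplier} is a randomized procedure that is given $p\in\Delta([K])$, reads at most $m-1$ entries of $r\in[0,1]^K$ (or all of them if $m=K$), and returns $H\in[-B,B]$. For all $p$ and $r$, the mean $\psi=\E H$ and the risk $x=p^\top r$ must satisfy
\[
\psi\ge0,\qquad (x-\beta)_+\le\psi\cdot(x-\beta)+\epsilon .
\]
\end{definition}

Note that $H$ may be negative, and that $\psi$ may be much larger than $1$ in unsafe rounds.

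\subsection{Algorithm}
EXP4.M (Alg.~\ref{alg}) runs EXP4 with implicit exploration on a Lagrangian with two dual variables. The variable $\lambda$ enforces the long-term constraint, and $\lambda'$ enforces the constraint weighted by the multiplier. When their sum triples, the algorithm restarts with about half the weight on cost.

\begin{algorithm}[tb]
\caption{EXP4 with Multipliers (EXP4.M)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\Pi$, $T$, confidence $\nu\in(0,1)$, a $(B,\epsilon)$-multiplier.
\FOR{epoch $j=0,1,\dots$, until $T$ rounds have been played}
\STATE $\iota_j=\ln\frac{2^{j+2}(2N+1)}{\nu}$, \ $\mu_j=\sqrt{\frac{\iota_j}{KT}}$, \ $D_j=41\sqrt{KT\iota_j}$, \ $\alpha_j=2^{-j}D_j/D_0$.
\STATE Reset $w$ to uniform and $\lambda=\lambda'=1/2$.
\WHILE{$\lambda+\lambda'<3$}
\STATE In the next round $t$, set $p_t=\sum_iw[i]\pi_i(s_t)$ and draw $a_t\sim p_t$.
\STATE Run the multiplier on $(p_t,r_t)$, independently of $a_t$. Let $H_t$ be its output divided by $B$.
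\STATE Evaluate at $a=a_t$ the loss $\ell_t[a]=\frac17\big(3+\alpha_jc_t[a]+(\lambda+\lambda'H_t)(r_t[a]-\beta)\big)$.
\STATE Multiply each $w[i]$ by $\exp\big(-\mu_j\frac{\pi_i(s_t)[a_t]\,\ell_t[a_t]}{p_t[a_t]+\mu_j}\big)$ and normalize.
\STATE $\lambda\leftarrow\lambda\big(1+\frac{r_t[a_t]-\beta}{2D_j}\big)$, \ $\lambda'\leftarrow\lambda'\big(1+\frac{H_t(r_t[a_t]-\beta)}{2D_j}\big)$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg}}
\begin{theorem}\label{thm:meta}
Let $\delta_T=C\ln T\sqrt{K\ln(3NT/\nu)/T}$, and let $\psi_t$ be the mean of the multiplier on $(p_t,r_t)$. Under Assumption~\ref{ass}, with probability at least $1-\nu$,
\[
R_c\le C\sqrt{\frac{K\ln(3N/\nu)}T},\qquad R_r\le\delta_T,\qquad\frac1T\sum_{t=1}^T\psi_t\cdot(x_t-\beta)\le B\delta_T .
\]
In particular, $R_+\le\epsilon+B\delta_T$.
\end{theorem}

\begin{proof}[Proof Sketch]
Since $\psi_t\ge0$, a comparator in $\mathcal P$ pays no penalty in expectation. The learner's total penalty in an epoch is proportional to the growth of $\lambda+\lambda'$. A completed epoch must therefore have cost regret at most $-3\cdot2^jD_0$. These gains pay for the last epoch, and they limit the number of epochs to $O(\ln T)$. The full proof is in Appendix~\ref{app:meta}.
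\end{proof}

For $m=1$, the constant $H=1$ is a $(1,1)$-multiplier. It gives cumulative regret $O(\sqrt{KT\ln(3N/\nu)})$ and cumulative long-term violation $\tilde O(\sqrt{KT\ln(3N/\nu)})$ with high probability. \citet{sun} asked for this regret with violation $O(T^{3/4})$. For $m=K$, the indicator of $\{x>\beta\}$ is a $(1,0)$-multiplier, so $R_+\le\delta_T$, in line with \citet{sv}.

\section{Contextual Bandits with Per-Round Risk Constraints}\label{sec:main}
From now on $1\le m<K$. By Theorem~\ref{thm:meta}, we can afford a multiplier whose magnitude $B$ is a small power of $T$. The task is to make $\epsilon$ as small as possible within that budget.

\subsection{Algorithm}\label{sec:mult}
\paragraph{The Chebyshev multiplier.} Draw arms $b_1,\dots,b_{m-1}$ independently from $p$ and return
\[
H=\frac{4^{m-1}}{m^2}\prod_{l=1}^{m-1}\Big(\frac{r[b_l]}\beta-\cos^2\frac{\pi l}m\Big).
\]
Its mean is $F_m(x/\beta)$. Its magnitude is exponential in $m$, so it suits very long horizons. The next two multipliers use a lower degree $d$ and spend the spare observations on sharpening the argument of $F_d$.

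\paragraph{The majority multiplier.} The parameters are integers $g,d$ with $h\le g\le m$ and $1\le d<g$. If $2g\ge m$, let $U=[K]$. Otherwise let $U$ be the $2g$ arms of smallest probability under $p$, and read all other arms. With $u=\sum_{a\in U}p[a]$, write $x-\beta=u(\bar r-\beta')$, where $\bar r=\sum_{a\in U}p[a]r[a]/u$ is unknown and $\beta'$ is known. If $u=0$ or $\beta'\notin[0,1]$, the sign of $x-\beta$ is known, and we return the indicator of $\{x>\beta\}$.

Otherwise, produce a \emph{vote} by drawing $a\in U$ with probability $p[a]/u$ and then a bit of mean $(1+r[a]-\beta')/2$. Let $k$ be the largest odd integer at most $(g-1)/d$. For $l=1,\dots,d$, let $Y_l\in\{0,2\}$ be twice the majority of $k$ fresh votes. Return
\[
H=\frac{4^{d-1}}{d^2}\,Y_d\prod_{l=1}^{d-1}\Big(Y_l-\cos^2\frac{\pi l}d\Big).
\]

\paragraph{The leave-out multiplier.} This one is for $h\le L<m$ with $L\ge100$ and $\Gamma\ge2000$, where almost all arms can be read. Set
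\[
h'=h+1,\quad d=\lfloor L/100\rfloor,\quad z_0=\Gamma/100,\quad n=\lceil16Le^{z_0}\rceil,\quad B_0=8^d\tbinom n{h'}e^{z_0h'} .
\]
Number the $n$ arms of smallest probability as $1,\dots,n$. Put $X=\frac K2(x-\beta)$ and $v_a=\frac K2p[a]r[a]$. Choose a uniformly random $J\subseteq[n]$ of size $h'$ and read every arm outside $J$. This reveals $X_J=X-\sum_{a\in J}v_a$. Expand $yF_d(y)=\sum_{l=1}^df_ly^l$ and compute
\[
\hat E(z)=\binom n{h'}e^{zX_J}\prod_{a<\max J,\ a\notin J}(1-e^{-zv_a}),\qquad\hat\Psi=\sum_{l=1}^df_l\,\hat E(lz_0/d).
\]
Return $H=1/T+\hat\Psi$ if $X_J\le0$, and $H=1/T+B_0$ otherwise. As we will show, $\hat E(z)$ is an almost unbiased estimate of $e^{zX}$, although $X$ depends on arms that were not read.

\subsection{Analysis of EXP4.M}
The Chebyshev multiplier already controls the whole distribution of the per-round risks.

\begin{proposition}\label{prop:cheb}
With the Chebyshev multiplier, on the event of Theorem~\ref{thm:meta},
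\[
R_+\le\frac\beta{m^2}+(4/\beta)^m\delta_T,\qquad\frac{|\{t:x_t\ge b\}|}T\le\frac{2+(4/\beta)^m\delta_T}{1+\Ch_m(2b/\beta-1)}\quad\text{for all }b>\beta .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:Fprop} it is a multiplier with $\epsilon=\beta/m^2$ and $B=(4/\beta)^{m-1}/m^2$, which gives the first bound. By \eqref{eq:F}, $\psi_t\cdot(x_t-\beta)=\frac\beta{2m^2}(\Ch_m(2x_t/\beta-1)-1)$. Hence the nonnegative numbers $1+\Ch_m(2x_t/\beta-1)$ have average at most $2+(4/\beta)^m\delta_T$. Since $\Ch_m$ increases on $[1,\infty)$, Markov's inequality gives the second bound.
\end{proof}

The other two multipliers attain \eqref{eq:rate} at polynomial horizons.

\begin{theorem}\label{thm:upper}
Let $1\le m<K$ and $T\ge(K\ln(3N/\nu))^7$. There is an explicit multiplier with which, under Assumption~\ref{ass} and with probability at least $1-\nu$, EXP4.M satisfies
\[
R_c\le C\sqrt{K\ln(3N/\nu)/T},\qquad R_r\le\delta_T,\qquad R_+\le C\varepsilon^* .
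\]
\end{theorem}
\begin{proof}[Proof Sketch]
Both multipliers are built to estimate $yF_d(y)$, where $y\ge1$ in unsafe rounds and $y\le e^{\kappa(x-\beta)}$ in safe ones. This yields $\epsilon\approx1/(\kappa d^2)$. The budget $B\le T^{1/10}$ allows $d$ of order $\min\{m,L\}$. Majority voting achieves $\kappa$ of order $m/\sqrt{gd}$, and leaving out achieves $\kappa$ of order $m\Gamma/d$. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Let $1\le m<K$ and $T\ge K^7$. There are two context-free experts such that every learner has
\[
\E R_+\ge c\,\bar\beta\,\varepsilon^*
\]
on some fixed risk sequence for which one of the two experts is safe in every round. With $1/m^2$ in place of $\varepsilon^*$, the same holds for every $T$.
\end{theorem}

No regret guarantee is assumed of the learner. Together with Proposition~\ref{prop:cheb}, the theorem shows that for $\beta\le1/2$ the minimax violation as $T\to\infty$ lies between $c\beta/m^2$ and $\beta/m^2$, for all $m<K$.

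\begin{proof}[Proof Sketch]
It suffices to find a signed measure on $n>m$ coordinates that is positive where their sum is largest and has negligible $m$-dimensional marginals. We condition a product measure on its sum, and mix over the value of the sum with signed Chebyshev weights. If many coordinates are hidden, they smooth these weights out and the marginals are small.

If only one coordinate is hidden, the marginals remain visible, and we cancel them by inclusion--exclusion. Each correction overwrites some coordinates by a very low value, so it lands in the safe region, where its sign does not matter. There are $2^n-1$ corrections, but after an exponential tilt of the Chebyshev weights their total mass is $O(1)$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}
We determined the minimax per-round risk violation for every amount of risk feedback from one arm to all arms but one. It tends to $\Theta(1/m^2)$, and EXP4.M attains it while keeping the usual regret rate with high probability.

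The lower bound relies on the limit of $m$ observations holding in each round. A learner allowed to read all risks with probability $1/K$ has a $(K,0)$-multiplier, and so has vanishing violation. We have not found the sharp dependence on $\beta$ at finite horizons, nor the rate below our polynomial threshold on $T$. As with EXP4, the running time per round is linear in $N$.

\begin{thebibliography}{99}
\bibitem[Aggarwal(2026)]{agg} V.~Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1):48--77, 2002.
\bibitem[Badanidiyuru et~al.(2014)]{bls} A.~Badanidiyuru, J.~Langford, and A.~Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014.
\bibitem[Beygelzimer et~al.(2011)]{bey} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.
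\bibitem[Bogdanov et~al.(2016)]{bivw} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem[Guo et~al.(2022)]{guo} H.~Guo, X.~Liu, H.~Wei, and L.~Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. \emph{NeurIPS}, 2022.
\bibitem[Kanade and Thaler(2014)]{kt} V.~Kanade and J.~Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem[Langford and Zhang(2008)]{lz} J.~Langford and T.~Zhang. The epoch-greedy algorithm for multi-armed bandits with side information. \emph{NIPS}, 2008.
\bibitem[Lekeufack and Jordan(2024)]{lj} J.~Lekeufack and M.~I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.
\bibitem[Mannor et~al.(2009)]{mty} S.~Mannor, J.~Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 10:569--590, 2009.
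\bibitem[Neu(2015)]{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.
\bibitem[Razborov and Sherstov(2010)]{rs} A.~Razborov and A.~Sherstov. The sign-rank of $\mathrm{AC}^0$. \emph{SIAM J. Comput.}, 39(5):1833--1855, 2010.
\bibitem[Seldin et~al.(2014)]{seldin} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem[Sinha and Vaze(2024)]{sv} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\bibitem[Stradi et~al.(2026)]{stradi} F.~E. Stradi, K.~Kalupahana, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
\bibitem[Sun et~al.(2016)]{sun} W.~Sun, D.~Dey, and A.~Kapoor. Risk-aware algorithms for adversarial contextual bandits. arXiv:1610.05129, 2016.
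\bibitem[Trefethen(2013)]{tref} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Wu and Yang(2019)]{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47(2):857--883, 2019.
\bibitem[Yu et~al.(2026)]{yll} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\bibitem[Yuan and Lamperski(2018)]{yuan} J.~Yuan and A.~Lamperski. Online convex optimization for cumulative constraints. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
Split the arms into $M$ groups of size $n$, and let expert $j$ be uniform on group $j$. In each round of environment $j$, group $j$ receives a fresh random permutation of $v_1,\dots,v_n$ as its risks, and all other arms receive the common risk $V_t$. Expert $j$ is always safe.

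Every single entry of $r_t$ is a uniform draw from the list, independent of the past. So the law of $p_t$ does not depend on $j$. Some group $j$ therefore receives expected total probability at most $T/M$ over the $T$ rounds. In environment $j$, $|x_t-V_t|$ is at most the probability that $p_t$ gives to group $j$. \qed

\section{Analysis of Alg.~\ref{alg} and Proof of Theorem~\ref{thm:meta}}\label{app:meta}
We first record a time-uniform form of the bound of \citet{neu}.

\begin{lemma}\label{lem:ix}
Let $\iota\ge\ln N$ be positive and $\mu=\sqrt{\iota/(KT)}$. Run the weight update of Alg.~\ref{alg} from uniform weights, on losses $\ell_t\in[0,1]^K$ that are determined before $a_t$ is drawn. With probability at least $1-(N+1)e^{-\iota}$, for all $\tau\le T$ and $i\in[N]$,
\[
\sum_{t\le\tau}\big(\ell_t[a_t]-\pi_i(s_t)^\top\ell_t\big)\le5\sqrt{KT\iota}.
\]
\end{lemma}
\begin{proof}
Assume $\iota\le KT$, since otherwise the claim is trivial. Let $Z_t=\ell_t[a_t]/(p_t[a_t]+\mu)$ and $\hat y_t[i]=\pi_i(s_t)[a_t]Z_t$. Then $w_t^\top\hat y_t=\ell_t[a_t]-\mu Z_t$ and $\sum_iw_t[i]\hat y_t[i]^2\le p_t[a_t]Z_t^2\le Z_t$. For nonnegative losses, exponential weights has regret at most $\frac{\ln N}\mu+\frac\mu2\sum_{t,i}w_t[i]\hat y_t[i]^2$. Hence
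\[
\sum_{t\le\tau}\ell_t[a_t]\le\sum_{t\le\tau}\hat y_t[i]+\frac{\ln N}\mu+\frac{3\mu}2\sum_{t\le\tau}Z_t .
\]
Let $v_t\in[0,1]^K$ be determined before $a_t$. From $z/(1+z)\le\ln(1+z)$ we get
\[
\E_{a_t}\exp\Big(\frac{\mu v_t[a_t]}{p_t[a_t]+\mu}\Big)\le\E_{a_t}\Big(1+\frac{\mu v_t[a_t]}{p_t[a_t]}\Big)\le e^{\mu\|v_t\|_1}.
\]
By the maximal inequality for nonnegative supermartingales, with probability $1-e^{-\iota}$ we have $\sum_{t\le\tau}\frac{v_t[a_t]}{p_t[a_t]+\mu}\le\sum_{t\le\tau}\|v_t\|_1+\iota/\mu$ for all $\tau$. Apply this to $v_t=\ell_t$, and to $v_t[a]=\pi_i(s_t)[a]\ell_t[a]$ for each $i$. The regret is then at most $2\iota/\mu+\frac32\mu KT+\frac32\iota\le5\sqrt{KT\iota}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $I_j$ be the rounds of epoch $j$, and let $\lambda_t,\lambda'_t>0$ be the dual variables used in round $t$. Since $\iota_j\le(1+j)\iota_0$, we have $\alpha_j\le1$, and so $\ell_t\in[0,1]^K$. The multiplier does not use $a_t$, so we may regard $H_t$ as drawn before $a_t$.

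Condition on the history at the start of epoch $j$. Lemma~\ref{lem:ix} applies to this epoch. For each $i$, the maximal Azuma--Hoeffding inequality also gives, with probability $1-e^{-\iota_j}$,
\[
\sum_{t\in I_j}\lambda'_t(H_t-\psi_t/B)\big(\pi_i(s_t)^\top r_t-\beta\big)\le6\sqrt{2T\iota_j}\le6\sqrt{KT\iota_j}.
\]
All these events hold except with probability $\sum_j(2N+1)e^{-\iota_j}=\nu/2$.

Average both bounds over $i\sim w$, for any $w\in\mathcal P$. We have $(\lambda_t+\lambda'_t\psi_t/B)(p_{t,w}^\top r_t-\beta)\le0$. With $\mathrm{Reg}_j=\sum_{t\in I_j}(c_t[a_t]-p_{t,w}^\top c_t)$, this yields
\[
\alpha_j\mathrm{Reg}_j+\sum_{t\in I_j}(\lambda_t+\lambda'_tH_t)(r_t[a_t]-\beta)\le(35+6)\sqrt{KT\iota_j}=D_j .
\]
By the dual update, the sum on the left equals $2D_j(\lambda_{\rm end}+\lambda'_{\rm end}-1)$. This is always at least $-2D_j$, and at least $4D_j$ if the epoch is completed. If $j^*$ is the last epoch, then
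\[
\mathrm{Reg}_j\le-3\cdot2^jD_0\quad(j<j^*),\qquad\mathrm{Reg}_{j^*}\le3\cdot2^{j^*}D_0 .
\]
Summing gives $TR_c\le3D_0$. Since $\mathrm{Reg}_j\ge-T$, we also get $j^*\le\log_2T$.

Now let $G_t$ be either $r_t[a_t]-\beta$ or $H_t(r_t[a_t]-\beta)$. The corresponding dual variable starts each epoch at $1/2$ and ends it below $4$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\sum_{t\in I_j}G_t\le2D_j\ln8+\frac T{2D_j}\le5D_j .
\]
So $\sum_{t\le T}G_t\le5(j^*+1)D_{j^*}$, which bounds $R_r$. Finally, $H_t(r_t[a_t]-\beta)$ has conditional mean $\psi_t\cdot(x_t-\beta)/B$ given the past and $(p_t,r_t)$. One more use of Azuma--Hoeffding, with failure probability $\nu/2$, gives the third bound.
\end{proof}

\section{Analysis of the Multipliers and Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}\label{lem:side}
If $X<0$, $\kappa>0$ and $0\le y\le e^{\kappa X}$, then $0\le|X|\,yF_d(y)\le1/(\kappa d^2)$.
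\end{lemma}
\begin{proof}
By \eqref{eq:Fprop}, $0\le d^2yF_d(y)\le y/(1-y)\le1/(e^{\kappa|X|}-1)\le1/(\kappa|X|)$.
\end{proof}

\begin{lemma}\label{lem:maj}
The majority multiplier is an $\big(8^d,\ 7\sqrt g/(md^{3/2})\big)$-multiplier.
\end{lemma}
\begin{proof}
If $2g\ge m$, then $m-1\ge g-1$ reads are available for votes. If $2g<m$, then $h=K-m\le g$, and $m-1-(K-2g)\ge g-1$ reads remain. In both cases the $dk$ votes fit in the budget, and $u\le2g/m$. Clearly $|H|\le8^d$. The cases in which the sign of $x-\beta$ is known need no further argument.

Let $\mathrm{Maj}(q)$ be the probability that $k$ independent bits of mean $q$ have majority $1$. By independence and \eqref{eq:F}, $\psi=yF_d(y)$ with $y=2\,\mathrm{Maj}((1+\bar r-\beta')/2)$. If $x\ge\beta$, then $y\ge1$ and $\psi\ge1$.

The derivative $\mathrm{Maj}'(q)=k\binom{k-1}{(k-1)/2}(q(1-q))^{(k-1)/2}$ is a log-concave density, so its distribution function $\mathrm{Maj}$ is log-concave. Also $\mathrm{Maj}(1/2)=1/2$, and $\binom{2i}i\ge4^i/\sqrt{4i+1}$ gives $\mathrm{Maj}'(1/2)\ge\sqrt{k/2}$. For $x<\beta$, the tangent to $\ln\mathrm{Maj}$ at $1/2$ therefore yields $y\le e^{\kappa(x-\beta)}$ with $\kappa=\sqrt{k/2}/u$. Since $k\ge g/(6d)$, Lemma~\ref{lem:side} gives
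\[
0\le\psi\cdot(\beta-x)\le\frac{2g}m\sqrt{\frac{12d}g}\,\frac1{d^2}\le\frac{7\sqrt g}{md^{3/2}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:leave}
If $h\le L<m$, $L\ge100$ and $\Gamma\ge2000$, the leave-out multiplier is a $\big(T^{1/10},\ C/(mL\Gamma)+2/T\big)$-multiplier.
\end{lemma}
\begin{proof}
Here $h=K-m$, so it reads $K-h'=m-1$ arms. From $m\ge L(e^\Gamma-e)$ and $n\le17Le^{\Gamma/100}$ we get $n\le K/2$. Hence $p[a]\le2/K$ and $v_a\in[0,1]$ for $a\in[n]$, and $X-h'\le X_J\le X$. Since $h'\le2L/\Gamma$, we have $z_0h'\le L/50$ and
\[
\ln\binom n{h'}\le z_0h'+h'\ln\frac{17eL}{h'}\le\frac L{50}+\frac{2L}\Gamma\ln(9e\Gamma)\le\frac L{25}.
\]
Thus $B_0\le T^{0.081}$ and $B_0+1/T\le T^{1/10}$. By \eqref{eq:F}, $\sum_l|f_l|\le8^d$. So $|\hat\Psi|\le B_0$ whenever $X_J\le h'$, and $|H|\le T^{1/10}$.

Fix $z\in(0,z_0]$, and toss $n$ independent coins with heads probabilities $e^{-zv_a}$. The first $h'$ heads occur exactly at $J$ with probability
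\[
\prod_{a\in J}e^{-zv_a}\prod_{a<\max J,\ a\notin J}(1-e^{-zv_a}).
\]
Summing over $J$ shows that $\E\hat E(z)=e^{zX}\Pr[\text{at least $h'$ heads}]$. The expected number of heads is at least $ne^{-z_0}\ge16L\ge2h'$. By Chernoff's bound, this probability is at least $1-e^{-2L}$. With $y=e^{z_0X/d}$, we conclude that for $X\le h'$,
\[
|\E\hat\Psi-yF_d(y)|\le8^de^{z_0h'}T^{-2}\le1/T .
\]

If $X>h'$, then $X_J>0$ and $H\ge1$. If $0<X\le h'$, then $H\ge1/T+\hat\Psi$ for every $J$, so $\psi\ge yF_d(y)\ge1$. If $X\le0$, then $H=1/T+\hat\Psi$ for every $J$, so $0\le\psi\le yF_d(y)+2/T$. In this last case Lemma~\ref{lem:side} gives $\psi\cdot(\beta-x)\le2/(Kz_0d)+2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In all three regimes $\varepsilon^*\ge1/(2m^2)$; in the middle one this follows from $L\ln(e+m/L)\le2m$. If $\min\{m,L\}<100$, then $m$ is bounded by a universal constant, because $T\ge K^7$, and $H=1$ suffices. Otherwise let $d=\lfloor\min\{m,L\}/100\rfloor$, so that $8^d\le T^{1/10}$. We use
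\begin{itemize}
\item Lemma~\ref{lem:maj} with $g=m$, if $m\le L$;
\item Lemma~\ref{lem:maj} with $g=\lceil L\rceil$, if $h\le L<m$ and $\Gamma<2000$;
\item Lemma~\ref{lem:leave}, if $h\le L<m$ and $\Gamma\ge2000$;
\item Lemma~\ref{lem:maj} with $g=h$, if $L<h$.
\end{itemize}
Each case gives a $(T^{1/10},C\varepsilon^*)$-multiplier. The condition on $T$ implies $K^2T^{1/10}\delta_T\le CL^{3/2}T^{5/14-2/5}\le C$. So $T^{1/10}\delta_T\le C\varepsilon^*$, and Theorem~\ref{thm:meta} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{From Signed Measures to Environments}
Write $S(\xi)=\sum_a\xi[a]$. A \emph{certificate with gap $\gamma>0$} is an exchangeable signed measure $\sigma$ on a cube $[-\varrho,\varrho]^n$, with $m<n\le K$, such that:
\begin{enumerate}
\item[(i)] $\sigma$ is the sum of a probability measure on $\{S=0\}$ and a signed measure on $\{S\le-\gamma n\varrho\}$;
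\item[(ii)] the marginal of $\sigma$ on the first $m$ coordinates has norm at most $1/(2T)$.
\end{enumerate}

\begin{lemma}\label{lem:cert}
Given a certificate $\sigma$ with gap $\gamma$, there are two context-free experts such that every learner has $\E R_+\ge\bar\beta\gamma/(64\|\sigma\|)$ on some fixed sequence for which one of them is always safe.
\end{lemma}
\begin{proof}
Rescale so that $\varrho=1$, and let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. By (i), $\|\sigma^+\|\ge1$. By (ii), $\|\sigma^+\|$ and $\|\sigma^-\|$ differ by at most $1/(2T)$. In particular $\sigma^-\ne0$, and so $\gamma\le1$. Define the exchangeable laws $P=\sigma^+/\|\sigma^+\|$ and $Q=\sigma^-/\|\sigma^-\|$. Then
\[
P(S\le0)=1,\qquad P(S=0)\ge1/\|\sigma\|,\qquad Q(S\le-\gamma n)=1 .
\]
The identity $P-Q=\sigma/\|\sigma^+\|+(\|\sigma^-\|/\|\sigma^+\|-1)Q$ shows that their $m$-dimensional marginals are within total variation distance $1/(2T)$.

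\emph{Two environments.} Extend vectors from $[n]$ to $[K]$ by zeros. Let $\bar p$ be uniform on $[n]$. Let $z$ have $\lfloor n/2\rfloor$ entries $+1$ and as many entries $-1$ in $[n]$, and zeros elsewhere. Put $\tau=\gamma/4$. The experts are
\[
\pi^\theta=\bar p+\theta\tau z/\|z\|_1,\qquad\theta=\pm1 .
\]
They are distributions because $\|z\|_1\ge n/2$ and $\tau\le1/4$. In each round, environment $\theta$ draws a fresh uniform sign $\chi_t$. It then draws $\xi_t\sim P$ if $\chi_t=\theta$, and $\xi_t\sim Q$ otherwise. It sets
\[
\tilde r_t=\xi_t+\tau\one-2\chi_tz,\qquad r_t=\beta\one+\bar\beta\,\tilde r_t/4\in[0,1]^K .
\]
Expert $\pi^\theta$ is always safe, because $(\pi^\theta)^\top\tilde r_t\le S(\xi_t)/n+2\tau(1-\theta\chi_t)\le0$.

\emph{They are hard to distinguish.} Reveal $\chi_t$ once $p_t$ is chosen. Reading $r_t[a]$ is then the same as reading $\xi_t[a]$. By exchangeability, the values at adaptively chosen distinct coordinates of $[n]$ have the law of $\xi_t[1],\xi_t[2],\dots$. So the interaction can be simulated from the learner's own randomness and the variables $(\chi_t,\xi_t[1],\dots,\xi_t[m])_{t\le T}$. The laws of $p_t$ in the two environments are therefore within total variation distance $1/2$.

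\emph{No distribution suits both.} For a fixed $p$, let $f_\theta(p)=\E_\theta(p^\top\tilde r_t)_+$. Exchangeability gives $\E_P[\xi\mid S=0]=0$. Restricting to $\{\chi_t=\theta,\ S(\xi_t)=0\}$ and applying Jensen's inequality,
\[
f_\theta(p)\ge\frac{(\tau-2\theta p^\top z)_+}{2\|\sigma\|},\qquad\text{so}\qquad f_1(p)+f_{-1}(p)\ge\frac\tau{\|\sigma\|}.
\]
In each environment $p_t$ is independent of $r_t$. Integrating over the common part of the two laws of $p_t$ gives $\sum_\theta\E_\theta(p_t^\top\tilde r_t)_+\ge\tau/(2\|\sigma\|)$ for every $t$. Hence some $\theta$ has $\E_\theta R_+\ge\bar\beta\tau/(16\|\sigma\|)$. By averaging, some fixed realization of that environment does too.
\end{proof}

\subsection{The Basic Construction}
\paragraph{Chebyshev weights.} Fix an integer $d\ge1$ and $W>0$. Map the nodes $\cos(\pi l/d)$, $0\le l\le d$, by the increasing affine map from $[-1,1]$ onto $[-W-W/d^2,\,-W/d^2]$. Let $\eta$ have mass $1$ at $0$ and, at each node, minus the value at $0$ of that node's Lagrange basis polynomial. Then $\eta$ is supported in $[-2W,0]$, and it integrates every polynomial of degree at most $d$ to zero. The Lagrange values alternate in sign, as do the values $\pm1$ of $\Ch_d$ at the nodes. Hence
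\[
\|\eta\|=1+\Ch_d(1+2/d^2)\le1+\cosh2<5 .
\]
Write $\hat\eta(\zeta)=\int e^{\zeta s}d\eta(s)$. For real $\omega$, abbreviate $u=1+\omega^2$.

\begin{lemma}\label{lem:eta}
We have $|\hat\eta(i\omega)|\le5(eW|\omega|/d)^d$. If $W=d$, then also $|\hat\eta(1+i\omega)|\le20u\,e^{-d/(4u)}$.
\end{lemma}
\begin{proof}
The quantity $|\hat\eta(\zeta)|$ is at most $5$ times the uniform error on $[-2W,0]$ of any polynomial approximation to $e^{\zeta s}$ of degree at most $d$. Taylor expansion at $-W$ has error at most $(W|\omega|)^d/d!$, which gives the first claim.

For the second we use Bernstein's theorem \citep[Theorem~8.2]{tref}. It states that an entire function bounded by $M$ on the ellipse $\{\cosh\rho\cos\vartheta+i\sinh\rho\sin\vartheta\}$ has a degree-$d$ approximation on $[-1,1]$ with error at most $2Me^{-d\rho}/(e^\rho-1)$. Apply it to $v\mapsto e^{(1+i\omega)d(v-1)}$. For $\rho\le1$,
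\[
\ln M\le d\Big(\sqrt{\cosh^2\rho+\omega^2\sinh^2\rho}-1\Big)\le\tfrac12du\sinh^2\rho\le du\rho^2 .
\]
Taking $\rho=1/(2u)$ makes the error at most $4ue^{-d/(4u)}$.
\end{proof}

\paragraph{Slices of a product measure.} For an integer $q\ge3$, let $\phi$ be the density of a sum of $2q$ independent uniform variables on $[-2,2]$. It is supported in $[-4q,4q]$. Its Fourier transform satisfies
\[
0\le\hat\phi(\omega)=\Big(\frac{\sin\omega\cos\omega}\omega\Big)^{2q}\le u^{-q},
\]
because $(1+\omega^2)\sin^2\omega\cos^2\omega\le\omega^2\cos^2\omega+\omega^2\sin^2\omega$. Let $\phi_j$ be the $j$-fold convolution of $\phi$. Since $\hat\phi\ge0$, the density $\phi_n$ is largest at $0$. Its variance is $8qn/3$, so Chebyshev's inequality at two standard deviations gives $\phi_n(0)\ge1/(9\sqrt{qn})$.

Let $\Phi_s$ be the measure on $\{S=s\}\subset\mathbb R^n$ whose first $n-1$ coordinates have density $\prod_{a\le n}\phi(\xi[a])$, where $\xi[n]=s-\sum_{a<n}\xi[a]$. It is exchangeable and has mass $\phi_n(s)$. For a tilt $b\in\{0,1\}$, define
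\[
\sigma_b=\frac1{\phi_n(0)}\int e^{bs}\,\Phi_s\,d\eta(s).
\]
Then $\|\sigma_b\|\le5$, and $\sigma_b$ is the sum of a probability measure on $\{S=0\}$ and a signed measure on $\{S\le-W/d^2\}$.

For $1\le j\le n$, let $\mathcal N_j$ be the norm of the marginal of $\sigma_b$ with $j$ coordinates integrated out. This marginal has density
\[
\frac1{\phi_n(0)}\prod_{a\le n-j}\phi(\xi[a])\int e^{bs}\phi_j\Big(s-\sum_{a\le n-j}\xi[a]\Big)d\eta(s).
\]
By Fourier inversion, the last integral is at most $\frac1{2\pi}\int|\hat\eta(b+i\omega)|\hat\phi(\omega)^jd\omega$ in absolute value. Therefore
\begin{equation}\label{eq:Nj}
\mathcal N_j\le2\sqrt{qn}\int_{\mathbb R}|\hat\eta(b+i\omega)|\,u^{-qj}\,d\omega .
\end{equation}

\subsection{Many Hidden Arms}
\begin{lemma}\label{lem:many}
If $T\ge K^7$, there is a certificate of norm at most $5$ with gap at least $c\min\{h,\sqrt{hL}\}/(mL^2)$.
\end{lemma}
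\begin{proof}
Take $\sigma_0$ with
\[
n=m+h,\quad d=\lceil4L\rceil,\quad q=\max\{3,\lceil d/h\rceil\},\quad W=\sqrt{dqh}/e^2 .
\]
Since $qh\ge d$, we have $u^{qh}\ge\binom{qh}d\omega^{2d}\ge(qh/d)^d\omega^{2d}$. So Lemma~\ref{lem:eta} gives $|\hat\eta(i\omega)|\le5e^{-d}u^{qh/2}$. Now $T\ge128$ and $q,n\le T$, and \eqref{eq:Nj} yields $\mathcal N_h\le10\pi\sqrt{qn}\,e^{-d}\le1/(2T)$. This is property (ii).

With $\varrho=4q$, the gap is $W/(4qnd^2)=\sqrt{h/q}\,/(4e^2nd^{3/2})$. The claim follows from $n\le2m$ and $q\le C\max\{1,L/h\}$.
\end{proof}

\subsection{One Hidden Arm}
Now take $n=m+1$, $W=d$ and tilt $b=1$. For $A\subseteq[n]$, let $\sigma_1^A$ be the image of $\sigma_1$ under the map that overwrites the coordinates in $A$ by $-4q-1$. If $A\ne\emptyset$, this measure lives on $\{S\le-1\}$ and has norm $\mathcal N_{|A|}$. For an integer $k\ge1$, put
\[
\sigma=\sum_{|A|\le k}(-1)^{|A|}\sigma_1^A .
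\]
This measure is exchangeable and satisfies (i) with $\varrho=4q+1$ and
\begin{equation}\label{eq:gap}
\gamma=\frac1{dn(4q+1)} .
\end{equation}
For $A\subseteq[m]$, the measures $\sigma_1^A$ and $\sigma_1^{A\cup\{n\}}$ have the same marginal on $[m]$. These marginals cancel in pairs, except when $|A|=k$. Hence
\begin{equation}\label{eq:two}
\|\sigma\|\le5+\sum_{j=1}^k\binom nj\mathcal N_j,\qquad\|\text{marginal of $\sigma$ on }[m]\|\le\binom mk\mathcal N_{k+1},
\end{equation}
and the marginal is zero if $k\ge n$. By Lemma~\ref{lem:eta} and \eqref{eq:Nj},
\begin{equation}\label{eq:Nj2}
\mathcal N_j\le40\sqrt{qn}\int u^{1-qj}e^{-d/(4u)}\,d\omega .
\end{equation}
We need two elementary estimates, for $y\ge0$ and $M>0$:
\begin{equation}\label{eq:elem}
\sum_{j\ge1}\binom njy^j\le nye^{ny},\qquad\int Mu^{-2}e^{-M/u}d\omega\le\int\frac{2M\,d\omega}{(M+\omega^2)^2}=\frac\pi{\sqrt M}.
\end{equation}
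The second uses $e^{-y}\le2/(1+y)^2$.

\begin{lemma}\label{lem:exact}
There is a certificate of norm at most $C$ with gap $1/(104(m+1)^2)$ whose $m$-dimensional marginals vanish. It is therefore valid for every $T$.
\end{lemma}
\begin{proof}
Take $q=3$, $k=n$ and $d=8n$. The marginals vanish, and \eqref{eq:gap} gives the gap. By \eqref{eq:Nj2} and \eqref{eq:elem} with $y=u^{-3}\le1/u$,
\[
\sum_{j=1}^n\binom nj\mathcal N_j\le40\sqrt{3n}\int u\cdot nu^{-3}e^{n/u}\cdot e^{-2n/u}\,d\omega\le40\sqrt3\,\pi.\qedhere
\]
\end{proof}

At a finite horizon we can truncate the corrections and obtain a larger gap.

\begin{lemma}\label{lem:trunc}
If $T\ge K^7$ and $L<m$, there is a certificate of norm at most $C$ with gap at least $c/(mL\ln(e+m/L))$.
\end{lemma}
\begin{proof}
Let $M=\lceil L\rceil$. If $n<eM$, then $m\le4L$ and Lemma~\ref{lem:exact} suffices. Otherwise $\Lambda=\ln(n/M)$ lies in $[1,L]$, and $\Lambda\le\ln(e+m/L)$. Take
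\[
d=160M,\qquad q=3+\lceil2\Lambda\rceil\le6\Lambda,\qquad k=\lceil6L/\Lambda\rceil .
\]
By \eqref{eq:gap} the gap is as claimed. We also have $\sqrt{qn}\le T$, $6L\le k\Lambda\le7L$, and
\begin{equation}\label{eq:binom}
\sum_{j\le k}\binom nj\le e^{k\Lambda}(1+e^{-\Lambda})^n\le e^{k\Lambda+M}\le e^{8M}.
\end{equation}
Insert \eqref{eq:Nj2} into the two bounds of \eqref{eq:two}, and split the integrals at $u=e$.

The set $\{\omega:u\le e\}$ has length below $3$, and on it $e^{-d/(4u)}\le e^{-14M}$. By \eqref{eq:binom}, it contributes at most $120e\,Te^{-6M}\le330T^{-5}$ to each bound.

For $u>e$ we have $u^{-q}\le e^{-2\Lambda}u^{-3}$, and so $nu^{-q}\le e^{-\Lambda}Mu^{-3}\le M/u$. By \eqref{eq:elem}, this range contributes to $\|\sigma\|$ at most
\[
40\sqrt{qn}\,e^{-\Lambda}\int Mu^{-2}e^{-M/u}d\omega\le40\pi\sqrt{qe^{-\Lambda}}\le C .
\]
By \eqref{eq:binom}, it contributes to the marginal at most
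\[
40T\,e^{k\Lambda+M}e^{-2k\Lambda}\int u^{-2}d\omega\le20\pi e\,T^{-4}.
\]
Since $T\ge128$, the marginal has norm at most $330T^{-5}+171T^{-4}\le1/(2T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:cert}. Lemma~\ref{lem:exact} gives the bound $c\bar\beta/m^2$ for every $T$, which covers $m\le L$. For $L<h$, use Lemma~\ref{lem:many}. For $h\le L<m$,
\[
\varepsilon^*=\max\Big\{\frac h{mL^2},\ \frac1{mL\ln(e+m/L)}\Big\},
\]
and the two terms are supplied by Lemmas~\ref{lem:many} and~\ref{lem:trunc}.
\end{proof}

\end{document}
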